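# Differential Privacy on Finite Data Universes: Three Values Can Need as Much Noise as a Continuum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal noise distributions for differential privacy are usually derived under the assumption that one individual can move the query by every amount up to its sensitivity. This assumption fails whenever the data take finitely many values, and one might expect such data to need less noise. We ask when they do.

We study sums of values from a finite set under an $\ell_p$-loss. Data in $\{0,\alpha,1\}$ need *exactly* as much noise as data in $[0,1]$, under $\varepsilon$-differential privacy for all small $\varepsilon$, if and only if the continued fraction denominators of $\alpha$ satisfy $\sum_i q_{i+1}/q_i^2<\infty$. This covers almost every $\alpha$ and every algebraic irrational. For each fixed $\varepsilon$, however, the values of $\alpha$ that need the full noise form a nowhere dense set. At every privacy level some finite set needs the full noise, and the smallest such set has $\Theta(e^{\varepsilon/(2p+2)})$ elements. Up to vanishing error terms, our lower bounds extend to approximate differential privacy, to rounded data and to algorithms that may inspect the entire database.

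## 1 Introduction

A published statistic must be perturbed enough to conceal each individual's contribution, and any further perturbation wastes accuracy. Differential privacy (DP) makes the first requirement precise (Dwork et al. 2006). Consider databases $D\in U^n$ whose $n$ rows belong to a data universe $U$. A randomized algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if
$$\mathbb P[\mathcal A(D)\in A]\le e^\varepsilon\,\mathbb P[\mathcal A(D')\in A]+\delta$$
for all events $A$ and all databases $D,D'$ that differ in one row. The simplest such algorithms add independent noise to a query $f(D)$. The noise must then conceal each attainable difference $f(D')-f(D)$. The largest of these differences is the sensitivity $\Delta f$.

Selvi, Liu and Wiesemann (2023) compute optimal noise from an infinite-dimensional linear program, with one family of constraints for each difference in $[-\Delta f,\Delta f]$. Their Assumption 2 requires all of these differences to be attainable, and they remark that their formulation is conservative otherwise. Every finite universe violates the assumption. We ask whether the superfluous constraints actually cost anything: *how many values must the data take, and which ones, before they need all the noise that continuous data need?*

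**Example 1.** A survey scores each answer as $0$, $\alpha$ or $1$. We wish to publish the total under $(1,0)$-DP with the smallest expected absolute error. Without the intermediate score, two-sided geometric noise achieves $1/\sinh(1)\approx0.851$. If every score in $[0,1]$ is possible, the optimal noise achieves $1/(2\sinh(1/2))\approx0.960$. Our survey has only three positive differences, namely $\alpha$, $1-\alpha$ and $1$, which suggests an optimal error strictly between these numbers.

The known optimality results mostly concern difference sets without gaps. Ghosh et al. (2012) prove that geometric noise is optimal for counts. For real-valued queries and $\delta=0$, Soria-Comas and Domingo-Ferrer (2013) and Geng and Viswanath (2016) introduce staircase distributions. The latter authors prove their optimality when the differences fill an interval of reals or of integers. Geng et al. (2015) and Kulesza et al. (2025) extend this to vector queries whose differences fill a norm ball.

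In the opposite direction, Harrison and Manurangsi (2025) add one independent geometric variable for each possible difference. Their argument applies to any finite difference set, and it shows that a fixed finite universe needs far less noise than the staircase when $\varepsilon$ is large. We know of no earlier proof that the continuous staircase is optimal for noise power on any finite universe, and of no work relating optimal noise to Diophantine approximation.

**Example 1 (cont'd).** For $\alpha=1/(1+\sqrt e)\approx0.378$, the optimal error is exactly $1/(2\sinh(1/2))$ by Proposition 3 below. One intermediate score removes the entire benefit of discreteness.

We call a universe *saturated* if it needs as much noise as the interval it spans. We make three contributions.

1. We characterize the three-valued universes that are saturated for all small $\varepsilon$. For larger finite universes, we determine the critical Diophantine exponent.
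2. We prove that finite saturated universes exist for every $\varepsilon$, and we find their smallest size up to a constant factor. For $\ell_p$-losses, this strengthens the theorem of Geng and Viswanath (2016) from a continuum of differences to finitely many.
3. We show that the resulting lower bounds are stable under a small $\delta>0$, under rounding of the data values, and under arbitrary dependence of the algorithm on the database.

Section 2 reduces saturation to a flow problem on the circle, and Section 3 derives the first two results. Section 4 establishes stability, and Section 5 concludes. The proofs are in the e-companion.

**Notation.** We write $\mathbb T=\mathbb R/\mathbb Z$ and identify functions on $\mathbb T$ with $1$-periodic functions. The distance from $x$ to the nearest integer is $\|x\|$, and $x^\pm=\max\{\pm x,0\}$. For a function $F$ on $\mathbb T$, we set $\|F\|_1=\int_{\mathbb T}|F|$ and $F_N(u)=N^{-1}\sum_{j=1}^NF(u+j/N)$. Constants $C$ may change between occurrences.

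## 2 Noise Optimization over a Data Universe

### 2.1 The Optimization Problem

We fix the loss $c(x)=|x|^p$ for a real $p\ge1$. A *universe* is a set $U\subseteq[0,1]$ that contains $0$ and $1$. The sum query $f(D)=\sum_iD_i$ has sensitivity $1$ and difference set $S=U-U$. Optimal data independent noise solves
$$
\begin{array}{cl}
\underset{\gamma}{\text{minimize}}&\displaystyle\int c(x)\,\mathrm d\gamma(x)\\[2mm]
\text{subject to}&\gamma\text{ is a probability measure on }\mathbb R\\
&\gamma(A)\le e^\varepsilon\gamma(A-\varphi)+\delta\qquad\forall\varphi\in S,\ \forall A\text{ Borel}.
\end{array}\tag{1}
$$
We denote the optimal value by $V_\delta(U)$ and abbreviate $V(U)=V_0(U)$. For $U=[0,1]$, problem (1) is problem P of Selvi et al. (2023). Throughout, $\varepsilon>0$, and until Section 4 we take $\delta=0$.

Let $b=e^{-\varepsilon}$ and $m=b/(1-b)$. For $x\ge0$, set $M(x)=\mathbb E[(x+G)^p]$, where $\mathbb P[G=j]=(1-b)b^j$ for $j\ge0$. Given $r\in[0,1/2]$, define
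$$\ell(x)=\lceil|x|-r\rceil,\qquad\theta=M(r),\qquad\lambda=M'(r),\qquad T(x)=M(x)-\theta,$$
$$g(x)=(c(x)-\theta)\,b^{\ell(x)},\qquad\rho(u)=\sum_{j\in\mathbb Z}g(u+j),\qquad\kappa(u)=(m+1)\,T(\|u\|)^-.$$

**Lemma 1.** *There is a unique $r\in(0,1/2)$ with $\int g=0$. It has the following properties.*

*(i) We have $r\to1/2$ as $\varepsilon\to0$, and $r=\Theta(e^{-\varepsilon/(p+1)})$ uniformly over $\varepsilon>0$.*

*(ii) We have $\kappa(u)\ge2^{-p}(m+1)\lambda\,(r-\|u\|)^+$.*

*(iii) The function $\rho$ is continuous, has a kink at $r$, and satisfies*
$$\rho(u)=2\sum_{k\ge1}a_k\cos(2\pi ku),\qquad a_k=\lambda\,\frac{\cos(2\pi kr)-\chi_k}{2\pi^2k^2},\qquad|\chi_k|\le1.$$
*If $p=1$, then $\chi_k=1$. If $p>1$, then $\chi_k\to0$ both as $k\to\infty$ for fixed $\varepsilon$ and as $\varepsilon\to0$ for fixed $k$.*

We use this $r$ from now on. The *staircase* is the distribution with density proportional to $b^{\ell(x)}$. It is feasible for $U=[0,1]$, and its loss is $\theta$ since $\int g=0$. Hence $V(U)\le V([0,1])\le\theta$.

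**Definition 1.** A universe $U$ is *saturated* at $\varepsilon$ if $V(U)=\theta$.

Theorem 2 below implies the known identity $V([0,1])=\theta$. Thus, $U$ is saturated precisely when the superfluous constraints cost nothing.

### 2.2 Optimality Conditions on the Circle

The number $\rho(u)$ is the excess loss that the staircase incurs on the residue class $u+\mathbb Z$. The differences $\pm1$ never compare distinct classes. On their own, they therefore allow us to move all probability to a class with $\rho(u)<0$. A further difference $\alpha$ links the classes $u$ and $u+\alpha$. Our first result shows that no improvement is possible if the excess can be balanced by a flow along such links.

**Proposition 1 (Sufficient Condition).** *Let $N\in\mathbb N$, and let $E\subset(0,1)$ be finite. Assume that $S$ contains every number in $[-1,1]$ that is congruent modulo $1/N$ to an element of $\{0\}\cup E\cup(-E)$. Then $U$ is saturated if there are continuous functions $J_\alpha:\mathbb T\to\mathbb R$, $\alpha\in E$, such that for all $u$,*
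$$\sum_{\alpha\in E}\big[J_\alpha(u-\alpha)-J_\alpha(u)\big]=\rho_N(u),\tag{2}$$
$$\operatorname{out}(u):=\sum_{\alpha\in E}\big[J_\alpha(u)^++J_\alpha(u-\alpha)^-\big]\le\kappa_N(u).\tag{3}$$

Here $J_\alpha(u)$ is a signed flow from $u$ to $u+\alpha$. Condition (2) fixes the net inflow, and (3) limits the total outflow. The assumption on $S$ always holds for $N=1$ and $E=U\cap(0,1)$.

**Proposition 2 (Necessary Condition).** *If $U$ is finite and saturated, then every continuous $H:\mathbb T\to\mathbb R$ satisfies*
$$\Big|\int_{\mathbb T}\rho H\Big|\le C\max_{\varphi\in S}\|H(\cdot+\varphi)-H\|_1,$$
*where $C$ depends only on $p$, $\varepsilon$ and $|U|$.*

For a single step $\alpha$, condition (2) is the cohomological equation of a circle rotation. Solving it divides the $k$-th Fourier coefficient by $\sin(\pi k\alpha)$. This is how the arithmetic of the data values enters the problem.

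## 3 Saturated Universes

### 3.1 An Arithmetic Criterion

For a finite universe $U$, define
$$d(k)=\max_{\alpha\in U}\|k\alpha\|\qquad\text{and}\qquad B(U)=\sum_{k\ge1}\frac1{k^2\,d(k)}\in(0,\infty].$$

**Theorem 1.** *Let $U$ be a finite universe.*

*(i) If $B(U)<\infty$, then $U$ is saturated for all sufficiently small $\varepsilon$.*

*(ii) Suppose that $|U|=3$ and $B(U)=\infty$, or that $\inf_kk^2d(k)=0$. If $p>1$, then $U$ is saturated for no $\varepsilon$. If $p=1$, then $U$ is saturated for at most a Lebesgue null set of $\varepsilon$.*

The following elementary estimates, which are of a standard type, make the criterion concrete.

**Lemma 2.** *(i) If $\alpha$ is irrational with continued fraction denominators $q_i$, then $B(\{0,\alpha,1\})<\infty$ if and only if $\sum_iq_{i+1}/q_i^2<\infty$.*

*(ii) If $\inf_kk^\tau d(k)>0$ for some $\tau<2$, then $B(U)<\infty$.*

For every $p\ge1$, we therefore obtain the equivalence
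$$\{0,\alpha,1\}\text{ is saturated for all small }\varepsilon\quad\Longleftrightarrow\quad\alpha\notin\mathbb Q\ \text{ and }\ \sum_i\frac{q_{i+1}}{q_i^2}<\infty.$$
The criterion resembles the Brjuno condition, which governs the linearization of holomorphic maps (Yoccoz 1995). For universes of any finite size, Theorem 1 and Lemma 2 show that the critical decay rate of $d(k)$ is $k^{-2}$.

**Corollary 1.** *Let $K_\varepsilon$ be the set of $\alpha\in(0,1)$ for which $\{0,\alpha,1\}$ is saturated at $\varepsilon$. Then $K_\varepsilon$ is nowhere dense for every $\varepsilon$, and its Lebesgue measure tends to $1$ as $\varepsilon\to0$. Every algebraic irrational in $(0,1)$ belongs to $K_\varepsilon$ for all sufficiently small $\varepsilon$.*

Theorem 1 does not quantify how small $\varepsilon$ must be. An explicit flow shows that three values can suffice at commonly used privacy levels.

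**Proposition 3.** *Let $p=1$. Then $r=1/(1+e^{\varepsilon/2})$ and $\theta=1/(2\sinh(\varepsilon/2))$. The universe $\{0,r,1\}$ is saturated whenever $\varepsilon\le\ln4$.*

### 3.2 The Smallest Saturated Universe

No fixed finite universe remains saturated as $\varepsilon\to\infty$. Nevertheless, a continuum is never needed.

**Theorem 2.** *For every $\varepsilon>0$, there is a finite saturated universe. The smallest one has $\Theta(e^{\varepsilon/(2p+2)})$ elements, where the implied constants depend only on $p$. For all sufficiently small $\varepsilon$, it has exactly three elements.*

The size is thus $\Theta(e^{\varepsilon/4})$ for noise amplitude and $\Theta(e^{\varepsilon/6})$ for noise power. Our construction combines a sparse subset of a grid with two irrational translates of part of that subset. For $p>1$, irrational values are unavoidable: by Theorem 1(ii), no uniform grid is saturated, however fine it is.

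## 4 Approximate Privacy and Data Dependent Algorithms

We now return to $\delta>0$, the setting of Selvi et al. (2023). Constants in this section depend on $p$, $\varepsilon$ and $U$.

**Proposition 4.** *For every finite universe $U$ and $\delta\in(0,1/2]$,*
$$V(U)-C\delta\ln^p(1/\delta)\le V_\delta(U)\le V(U).$$

By Theorem 2, $V_\delta([0,1])$ lies between $V_\delta(U_0)$ and $\theta$ for some finite saturated universe $U_0$. Applying Proposition 4 to $U_0$ and to $U$ gives
$$V_\delta([0,1])-V_\delta(U)=\theta-V(U)+O\big(\delta\ln^p(1/\delta)\big).$$
The conservatism of problem P therefore vanishes as $\delta\to0$ exactly on the saturated universes.

One might still hope to gain accuracy from the rounding of irrational values to machine numbers, or from noise that depends on the database. The next result limits both gains.

**Theorem 3.** *Let $U$ be a finite universe, and let $U'$ arise from $U$ by moving each value by at most $\eta\ge0$. If $\xi:=\delta+1/n+\sqrt\eta\le1/2$, then every $(\varepsilon,\delta)$-DP algorithm $\mathcal A$ on $(U')^n$ satisfies*
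$$\max_D\ \mathbb E\,|\mathcal A(D)-f(D)|^p\ \ge\ V(U)-C\xi\ln^p(1/\xi).$$

In particular, on a finite saturated universe the staircase is minimax optimal among all $(\varepsilon,0)$-DP algorithms as $n\to\infty$.

## 5 Conclusions

Knowing that the data take only a few values need not reduce the optimal noise at all. For small $\varepsilon$, one generic intermediate value already forces the continuous staircase, and for every $\varepsilon$, finitely many values do.

Two questions remain open. First, our exact identities concern $\delta=0$. We do not know when $V_\delta(U)=V_\delta([0,1])$ holds exactly for a finite $U$ and a fixed $\delta>0$. Second, for four or more values, Theorem 1 does not decide the borderline case in which $B(U)=\infty$ but $\inf_kk^2d(k)>0$.

## References

Borgs C, Chayes J, Smith A, Zadik I (2018) Private algorithms can always be extended. arXiv:1810.12518.

Dwork C, McSherry F, Nissim K, Smith A (2006) Calibrating noise to sensitivity in private data analysis. *Theory of Cryptography Conference*, 265–284.

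Geng Q, Kairouz P, Oh S, Viswanath P (2015) The staircase mechanism in differential privacy. *IEEE J. Selected Topics in Signal Processing* 9:1176–1184.

Geng Q, Viswanath P (2016) The optimal noise-adding mechanism in differential privacy. *IEEE Trans. Information Theory* 62:925–951.

Ghosh A, Roughgarden T, Sundararajan M (2012) Universally utility-maximizing privacy mechanisms. *SIAM J. Computing* 41:1673–1693.

Harrison C, Manurangsi P (2025) Infinitely divisible noise for differential privacy: Nearly optimal error in the high $\varepsilon$ regime. *Foundations of Responsible Computing*. arXiv:2504.05202.

Khinchin AY (1964) *Continued Fractions*. University of Chicago Press.

Kulesza A, Suresh AT, Wang Y (2025) General staircase mechanisms for optimal differential privacy. *AISTATS*, PMLR 258:4564–4572.

Roth KF (1955) Rational approximations to algebraic numbers. *Mathematika* 2:1–20.

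Selvi A, Liu H, Wiesemann W (2023) Differential privacy via distributionally robust optimization. arXiv:2304.12681.

Soria-Comas J, Domingo-Ferrer J (2013) Optimal data-independent noise for differential privacy. *Information Sciences* 250:200–214.

Yoccoz JC (1995) Théorème de Siegel, nombres de Bruno et polynômes quadratiques. *Astérisque* 231:3–88.

Zygmund A (2002) *Trigonometric Series*, 3rd ed. Cambridge University Press.

# E-Companion

## A Proofs of Section 2

### A.1 Proof of Lemma 1

For $x\ge0$ and integers $j\ge0$, we have $\ell(x+j)=\ell(x)+j$. Hence
$$\sum_{j\ge0}g(x+j)=(m+1)\,b^{\ell(x)}\,T(x).\tag{4}$$
Since $g$ is even, $T$ is increasing, $T(r)=0$ and $(m+1)b=m$, it follows that
$$\rho(u)=mT(u)+mT(1-u)-T(u)^-\qquad\text{for }u\in[0,1/2].\tag{5}$$
Thus $\int g=2\Psi(r)$, where $\Psi(r)=\int_0^rT+m\int_0^1T$. We have $\Psi(0)>0$ and $\Psi'(r)=-(r+m)M'(r)<0$.

If $r=1/2$, then $\rho(u)=\sum_jb^{|j|}(|u+j|^p-\theta)$ on $(-1/2,1/2)$. This function is convex and non-constant, and by (5) it tends to $0$ at both endpoints. Therefore $\Psi(1/2)<0$, and $\Psi$ has a unique root in $(0,1/2)$.

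*(i)* Convexity gives $T(x)\ge\lambda(x-r)$. Inserting this into $\Psi(r)=0$ yields
$$m(1-2r)\le r^2,\quad\text{with equality if }p=1.\tag{6}$$
Hence $r\to1/2$ as $\varepsilon\to0$, and $r$ stays away from $0$ for bounded $\varepsilon$. As $\varepsilon\to\infty$, we have $M'(x)=px^{p-1}+O(b)$ uniformly on $[0,1]$. The equation $\Psi(r)=0$ becomes
$$\frac p{p+1}r^{p+1}+O(br^2)=m\Big(\frac1{p+1}-r^p+O(b)\Big).$$
This implies first that $r\to0$, and then that $r^{p+1}\sim b/p$.

*(ii)* The function $M'(x)=p\,\mathbb E[(x+G)^{p-1}]$ is non-decreasing, and $M'(r/2)\ge2^{1-p}\lambda$. For $x\in[0,r]$, the upper half of $[x,r]$ lies in $[r/2,r]$. Thus $-T(x)=\int_x^rM'\ge2^{-p}\lambda(r-x)$.

*(iii)* By (5), $\rho$ is continuous, and $\rho'$ jumps by $-\lambda$ at $\pm r$. At all other points, the weights $b^{\ell(u+j)}$ are locally constant. As a distribution, $\rho''$ is therefore the periodization of the non-negative measure $b^\ell c''$, minus atoms of mass $\lambda$ at $\pm r$. Since $\rho''$ has total mass zero, $b^\ell c''$ has mass $2\lambda$. Taking Fourier coefficients gives the stated formula with
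$$\chi_k=\frac1{2\lambda}\int\cos(2\pi kx)\,b^{\ell(x)}\,c''(\mathrm dx).$$

If $p=1$, then $c''$ is concentrated at $0$, so $\chi_k=1$. If $p>1$, then $c''$ has a density, and the Riemann–Lebesgue lemma gives $\chi_k\to0$ as $k\to\infty$. Finally, $b^{\ell(x)}=e^{-\varepsilon|x|}(1+O(\varepsilon))$ uniformly in $x$ as $\varepsilon\to0$. Up to $O(\varepsilon)$, $\chi_k$ is thus the characteristic function at $2\pi k/\varepsilon$ of the fixed density proportional to $|x|^{p-2}e^{-|x|}$. This tends to $0$ as well. ∎

### A.2 Proof of Proposition 1

Fix a feasible $\gamma$ with finite loss. Convolution with a narrow, continuous, compactly supported density preserves feasibility and changes the loss arbitrarily little. We may thus assume that $\gamma$ has a bounded continuous density, which we write as $b^{\ell(x)}h(x)$. The privacy constraints imply that
$$h(x)\le h(x')\qquad\text{whenever }x'-x\in S\text{ and }\ell(x')=\ell(x)+1.\tag{7}$$
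We must show that $\int gh\ge0$. We first bound the contribution of each residue class and then combine these bounds along the flow.

*Step 1.* Let $x\in(r,1+r]$. By (7), the sequence $h(x+j)$, $j\ge0$, is non-decreasing. By (4), every tail sum of the sequence $g(x+j)$ is non-negative. Summation by parts gives
$$\sum_{j\ge0}g(x+j)h(x+j)\ge mT(x)h(x).\tag{8}$$
The rearrangement is legitimate because only finitely many $g(x+j)$ are negative. The mirror image of (8) holds on the negative half-line.

Define $H_0$ on $\mathbb T$ by $H_0(u)=h(u)$ for $u\in[-r,r]$, and $H_0=0$ elsewhere. Set
$$H(u)=\max_jH_0(u+j/N),\qquad\bar H(u)=\max\{H(u+s):s\in\{0\}\cup E\cup(-E)\}.$$
We claim that
$$\sum_{j\in\mathbb Z}g(u+j)h(u+j)\ge(\rho(u)+\kappa(u))\bar H(u)-\kappa(u)H(u).\tag{9}$$
By construction, either $\bar H(u)=0$, or $\bar H(u)=h(v)$ for some $v\in[-r,r]$ such that $S$ contains every number in $[-1,1]$ that is congruent to $u-v$ modulo $1$.

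Suppose first that $r<u<1-r$. Both $u$ and $u-1$ have level $\ell=1$ and lie within distance $1$ of all of $[-r,r]$. By (7), both $h(u)$ and $h(u-1)$ are at least $\bar H(u)$. Since $\kappa(u)=0$, the claim follows from (8) and (5).

Suppose next that $|u|\le r$. Then $u\pm1$ have level $1$, so $h(u\pm1)\ge h(u)$. Every $v\in[-r,r]$ lies within distance $1$ of one of these two points, so $\max_\pm h(u\pm1)\ge\bar H(u)$. By (8), the left-hand side of (9) is at least
$$\rho(u)h(u)+\sum_\pm mT(1\pm u)\big[h(u\pm1)-h(u)\big]\ \ge\ \rho(u)h(u)+mT(1-|u|)\big[\bar H(u)-h(u)\big].$$
Equation (5) shows that $mT(1-|u|)=\rho(u)+\kappa(u)$. Since $h(u)\le H(u)$, the claim follows again.

*Step 2.* We integrate (9) over $\mathbb T$. Since $H$ and $\bar H$ have period $1/N$, we may replace $\rho$ and $\kappa$ by $\rho_N$ and $\kappa_N$. Using $\bar H\ge H$ and (3), followed by (2), we obtain
$$
\begin{aligned}
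\int gh&\ge\int_{\mathbb T}\big[\rho_N\bar H+\operatorname{out}\cdot(\bar H-H)\big]\\
&=\sum_{\alpha\in E}\int_{\mathbb T}\Big(J_\alpha(u)^+\big[\bar H(u+\alpha)-H(u)\big]+J_\alpha(u)^-\big[\bar H(u)-H(u+\alpha)\big]\Big)\mathrm du.
\end{aligned}
$$
Both brackets in the last line are non-negative by the definition of $\bar H$. ∎

### A.3 Proof of Proposition 2

Let $S_j$ be the set of sums of $j$ elements of $S$, with $S_0=\{0\}$. Then $0\in S_j$ and $|S_j|\le(j+1)^{|S|}$. Define the bounded function
$$h(x)=\max_{s\in S_{\ell(x)}}H(x+s).$$
It satisfies (7), since $x+S_{\ell(x)}\subseteq x'+S_{\ell(x')}$ for the pairs considered there.

For small $t>0$, consider the density proportional to $b^\ell(1+th)$. By (7), it meets the privacy constraints for the pairs with $\ell(x')=\ell(x)+1$. For all other pairs with $x'-x\in S$, we have $b^{\ell(x)}\le b^{\ell(x')}$, and the spare factor $e^\varepsilon$ absorbs the perturbation. The density is thus feasible. Saturation and $\int g=0$ imply that $\int gh\ge0$, and hence
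$$-\int_{\mathbb T}\rho H\le\int|g|\,(h-H).$$

Let $\omega=\max_{\varphi\in S}\|H(\cdot+\varphi)-H\|_1$. We have $h=H$ where $\ell=0$. For $j\ge1$, the set $\{\ell=j\}$ consists of two unit intervals, on which $0\le h-H\le\sum_{s\in S_j}|H(\cdot+s)-H|$. Each summand has norm at most $j\omega$ in $L^1(\mathbb T)$. Consequently,
$$-\int_{\mathbb T}\rho H\le\omega\sum_{j\ge1}2j(j+1)^{|S|}\sup_{\ell(x)=j}|g(x)|.$$
The series converges since $g$ decays exponentially. Replacing $H$ by $-H$ completes the proof. ∎

The choice $H(u)=\cos(2\pi ku)$ shows that every finite saturated universe satisfies
$$|a_k|\le C\,d(k)\qquad\forall k\ge1,\tag{10}$$
where $C$ again depends only on $p$, $\varepsilon$ and $|U|$.

## B Proofs of Section 3

We use the following facts about the denominators of an irrational $\alpha$ (Khinchin 1964). They grow at least exponentially, and for $i\ge1$,
$$\|q_i\alpha\|<\frac1{q_{i+1}},\qquad\|k\alpha\|>\frac1{2q_i}\quad\text{for }0<|k|<q_i.\tag{11}$$
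We also use $2\|x\|\le|\sin(\pi x)|\le\pi\|x\|$, and the bound $|a_k|\le\lambda/(\pi k)^2$ from Lemma 1.

### B.1 Proof of Lemma 2

*(i)* The term $k=q_i$ of the series exceeds $q_{i+1}/q_i^2$, which proves one direction. For the other, split the range $q_i\le k<q_{i+1}$ into blocks according to $j=\lfloor k/q_i\rfloor$. By (11), the points $k\alpha\in\mathbb T$ of one block are more than $1/(2q_i)$ apart and more than $1/(2q_{i+1})$ away from $0$. The block therefore contributes at most
$$\frac{4q_{i+1}+4q_i(1+\ln q_i)}{j^2q_i^2}.$$
Summing over $j$ and $i$ proves the claim.

*(ii)* We may assume that $d(k)\ge c_0k^{-\tau}$ with $c_0>0$ and $1<\tau<2$. Order the values $d(k)$, $K\le k<2K$, as $d_1\le d_2\le\cdots$. Then $d_1\ge c_0(2K)^{-\tau}$. For $j\ge2$, two of the integers that realize $d_1,\dots,d_j$ differ by at most $K/(j-1)$. The triangle inequality gives $2d_j\ge c_0((j-1)/K)^\tau$. Hence $\sum_j1/d_j=O(K^\tau)$, and this range contributes $O(K^{\tau-2})$ to $B(U)$. Summing over $K=1,2,4,\dots$ proves the claim. ∎

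### B.2 Proof of Theorem 1(i)

We apply Proposition 1 with $N=1$ and $E=U\cap(0,1)$. Partition $\mathbb N$ into classes $\mathbb N_\alpha$, $\alpha\in E$, by assigning each $k$ to some $\alpha$ with $\|k\alpha\|=d(k)$. Each $\alpha\in E$ has $\|k\alpha\|>0$ for infinitely many odd $k$. After reassigning finitely many integers, we may thus assume that every class contains an odd integer and that
$$\sum_{\alpha\in E}\sum_{k\in\mathbb N_\alpha}\frac1{k^2\|k\alpha\|}<\infty.\tag{12}$$
This partition does not depend on $\varepsilon$. Define
$$J_\alpha(u)=-\sum_{k\in\mathbb N_\alpha}a_k\,\frac{\sin(2\pi ku+\pi k\alpha)}{\sin(\pi k\alpha)}.\tag{13}$$
The series converge uniformly by (12). Moreover, $J_\alpha(u-\alpha)-J_\alpha(u)=2\sum_{k\in\mathbb N_\alpha}a_k\cos(2\pi ku)$, which gives (2).

Condition (3) is most restrictive near $u=1/2$, where $\kappa$ vanishes. At that point,
$$J_\alpha(1/2-\alpha)=-J_\alpha(1/2)=\sum_{k\in\mathbb N_\alpha}(-1)^ka_k.$$
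Let $\chi=1$ if $p=1$, and $\chi=0$ otherwise. As $\varepsilon\to0$, Lemma 1 gives
$$\frac{(-1)^ka_k}\lambda\longrightarrow\frac{1-(-1)^k\chi}{2\pi^2k^2}.$$
This limit is non-negative, and it is positive for odd $k$. By (12) and dominated convergence, $J_\alpha/\lambda$ converges uniformly to a continuous function that is negative at $1/2$ and positive at $1/2-\alpha$. Hence there is $\zeta>0$ such that, for all small $\varepsilon$, we have $\operatorname{out}(u)=0$ whenever $\|u\|\ge1/2-\zeta$.

At all other points, $\operatorname{out}(u)\le C\lambda$ with $C$ independent of $\varepsilon$. Once $r\ge1/2-\zeta/2$, Lemma 1(ii) gives $\kappa(u)\ge2^{-p-1}(m+1)\lambda\zeta$ at these points. Since $m\to\infty$, condition (3) holds for all small $\varepsilon$. ∎

### B.3 Proof of Theorem 1(ii)

We use two observations. First, $\max\{|\cos t|,|\cos2t|\}\ge1/2$ for all $t$. For $p>1$ and all sufficiently large $Q$, Lemma 1 therefore gives
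$$\max_{k\in\{Q,2Q\}}|\cos(2\pi kr)-\chi_k|\ge1/4.\tag{14}$$
Second, by the Riemann–Lebesgue lemma, every measurable $A\subseteq(0,1/2)$ satisfies
$$\int_A(1-\cos(2\pi kr))\,\mathrm dr\to|A|\qquad\text{as }k\to\infty.\tag{15}$$
For $p=1$, equality in (6) gives $r=1/(1+e^{\varepsilon/2})$, so null sets of $r$ correspond to null sets of $\varepsilon$.

*Case 1: $\inf_kk^2d(k)=0$.* There are $Q_j\to\infty$ with $Q_j^2d(Q_j)\to0$. (If $d$ vanishes at some integer, take its multiples.) Suppose that $U$ is saturated. By (10) and $d(2k)\le2d(k)$, the quantity $\cos(2\pi kr)-\chi_k$ tends to $0$ along both $k=Q_j$ and $k=2Q_j$. For $p>1$, this contradicts (14). For $p=1$, it confines $r$ to a null set, by (15) and dominated convergence.

*Case 2: $U=\{0,\alpha,1\}$ and $B(U)=\infty$.* By Case 1, we may assume that $\alpha$ is irrational. A single frequency may no longer suffice. We combine many of them through Riesz products, as in the classical proof of Sidon's theorem on lacunary series (Zygmund 2002).

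The indices with $q_{i+1}<16q_i$ contribute a finite amount to $\sum_iq_{i+1}/q_i^2$. List the remaining denominators $q_i$, $i\ge1$, as $Q_1<Q_2<\cdots$, and let $Q_j'$ be the denominator of $\alpha$ that follows $Q_j$. By construction and Lemma 2,
$$Q_{j+1}\ge Q_j'\ge16Q_j\qquad\text{and}\qquad\sum_jQ_j'/Q_j^2=\infty.\tag{16}$$

Suppose that $U$ is saturated. For a real trigonometric polynomial $F$ with mean zero, let
$$\Lambda(F)=\sum_{k\ne0}\frac{a_{|k|}\hat F(k)}{2\mathrm i\sin(\pi k\alpha)}.$$
Then $\Lambda(F)=\int_{\mathbb T}\rho H$, where the real trigonometric polynomial $H$ solves $H(u+\alpha/2)-H(u-\alpha/2)=F(u)$. Every element of $S$ is congruent to $0$ or $\pm\alpha$ modulo $1$. Proposition 2 thus gives $|\Lambda(F)|\le C\|F\|_1$.

Choose any $k_j\in\{Q_j,2Q_j\}$. Let $F_j(u)=\pm\sin(2\pi k_ju)$, with the sign chosen so that
$$\Lambda(F_j)=\frac{|a_{k_j}|}{2|\sin(\pi k_j\alpha)|}.$$
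Set $R_j=\prod_{i\le j}(1+F_i)\ge0$, with $R_0=1$. The degree of $R_{j-1}$ is at most $2Q_j/15<Q_j/2$. By induction, every $R_j$ has mean $1$, so $\|R_j-1\|_1\le2$. Furthermore,
$$R_L-1=\sum_{j\le L}F_j+\sum_{j\le L}F_j(R_{j-1}-1).\tag{17}$$

The Fourier coefficients of $F_j(R_{j-1}-1)$ have absolute sum at most $2^{j-1}$. They are supported on frequencies $k=\pm k_j+l$ with $0<|l|<Q_j/2$. For these frequencies, (11) and (16) give
$$|k|>\frac{Q_j}2\qquad\text{and}\qquad\|k\alpha\|>\frac1{2Q_j}-\frac2{Q_j'}>\frac1{4Q_j}.$$
Hence $|\Lambda(F_j(R_{j-1}-1))|\le2^{j-1}\lambda/Q_j\le8^{1-j}\lambda$. Applying $\Lambda$ to (17) now shows that $\sum_j\Lambda(F_j)<\infty$. Since $|\sin(\pi k_j\alpha)|\le2\pi/Q_j'$ and $k_j\le2Q_j$, we conclude that
$$\sum_j\big|\cos(2\pi k_jr)-\chi_{k_j}\big|\,\frac{Q_j'}{Q_j^2}<\infty.\tag{18}$$

For $p>1$, choose $k_j$ to attain the maximum in (14). Then (18) contradicts (16).

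For $p=1$, choose $k_j=Q_j$ and argue as in the Denjoy–Lusin theorem. If (18) held for a set of $r$ of positive measure, the sum would be bounded on a set $A$ of positive measure. Integrating over $A$ and using (15) would again contradict (16). ∎

### B.4 Proof of Corollary 1

Since $\rho$ has a kink, infinitely many $a_k$ are non-zero. For each such $k$, inequality (10) excludes from $K_\varepsilon$ a neighborhood of every multiple of $1/k$. Hence $K_\varepsilon$ is nowhere dense.

We have $\inf_kk^{3/2}\|k\alpha\|>0$ for every algebraic irrational $\alpha$ (Roth 1955), and for almost every $\alpha$ by the Borel–Cantelli lemma. By Lemma 2 and Theorem 1, each such $\alpha$ belongs to $K_\varepsilon$ for all small $\varepsilon$.

The proof of Theorem 3 does not use this corollary. Applying that theorem to additive noise with $\delta=0$ and $n\to\infty$ shows that $\alpha\mapsto V(\{0,\alpha,1\})$ is lower semicontinuous. Thus $K_\varepsilon$ is measurable, and its measure tends to $1$ by dominated convergence. ∎

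### B.5 Proof of Proposition 3

For $p=1$, we have $T(x)=x-r$, $\lambda=1$ and $\theta=r+m$. Equality in (6) gives the stated values of $r$ and $\theta$. With $t(u)=(r-\|u\|)^+$, we obtain
$$\rho=r^2-t,\qquad\kappa=(m+1)t,\qquad a_k=-\frac{\sin^2(\pi kr)}{\pi^2k^2}.$$
Take $N=1$ and $E=\{r\}$. The small divisors in (13) then cancel, which leaves
$$J_r(u)=\sum_{k\ge1}\frac{\sin(\pi kr)\sin(2\pi ku+\pi kr)}{\pi^2k^2}.$$
The addition formula gives $J_r(u)=W(u)-\rho(u)/2$ and $J_r(u-r)=W(u)+\rho(u)/2$, where
$$W(u)=\sum_{k\ge1}\frac{\sin(2\pi kr)\sin(2\pi ku)}{2\pi^2k^2}.$$
In particular, (2) holds.

The function $W$ is odd and vanishes at $0$ and $1/2$. Its second derivative consists of atoms of mass $\mp1/2$ at $\pm r$. Therefore $\max|W|=r(1-2r)/2$. If $\varepsilon\le\ln4$, then $r\ge1/3$, and so $|W|\le r^2/2$. It follows that
$$\operatorname{out}=\max\{0,\ |W|-\rho/2,\ -\rho\}\le t\le\kappa,$$
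and Proposition 1 applies. ∎

### B.6 Proof of Theorem 2

*Upper bound.* Let $\phi=(\sqrt5-1)/2$. By Lemma 2, $B_\phi:=\sum_j1/(j^2\|j\phi\|)$ is finite. For $L\in\mathbb N$, put $N=L^2$ and $\alpha=\phi/N$. We augment the usual two-scale difference basis of $\{0,\dots,N\}$ to obtain
$$U=\Big\{\frac jL:1\le j\le L\Big\}\cup\Big\{\frac{i+t}N:0\le i<L,\ t\in\{0,\phi,1-\phi\}\Big\}.$$
This universe has at most $4L$ elements. Its differences include $(l-t)/N$ for all $1\le l\le N$ and all three values of $t$. The assumption on $S$ in Proposition 1 therefore holds with $E=\{\alpha\}$.

Define $J_\alpha$ by (13), with the sum taken over the multiples of $N$. These are exactly the frequencies of $\rho_N$, so (2) holds. Moreover,
$$\operatorname{out}\le2\max|J_\alpha|\le\frac{\lambda B_\phi}{\pi^2N^2}.$$
By Lemma 1(ii), $\kappa\ge2^{-p-1}\lambda r$ on the arc $\|u\|\le r/2$. If $Nr\ge1$, this arc contains at least $Nr/2$ points of every coset of $N^{-1}\mathbb Z$. Hence $\kappa_N\ge2^{-p-2}\lambda r^2$. Condition (3) thus holds once $N\ge C/r$, where $C$ depends only on $p$. By Lemma 1(i), some $L=O(e^{\varepsilon/(2p+2)})$ suffices.

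*Lower bound.* It is enough to consider $\varepsilon\ge2$. We use the noise of Harrison and Manurangsi (2025). Let $S_+$ be the set of positive differences of a finite universe $U$. Set $X=\sum_{\varphi\in S_+}\varphi Z_\varphi$, where the $Z_\varphi$ are independent integers with $\mathbb P[Z_\varphi=j]\propto b^{|j|}$. This noise is feasible, since shifting $X$ by $\pm\varphi$ amounts to shifting $Z_\varphi$ by $\pm1$.

We have $\mathbb E\,e^{|Z_\varphi|}\le1+9b$, and $y^p\le C(e^y-1)$ for $y\ge0$. If $|S_+|b\le1$, the bound $|X|\le\sum_\varphi|Z_\varphi|$ gives
$$V(U)\le C\big(e^{9|S_+|b}-1\big)\le C|S_+|b.$$
A saturated universe has $V(U)=\theta\ge r^p$. Hence $|U|^2\ge|S_+|\ge\min\{1/b,\ r^p/(Cb)\}$, which is $\Omega(e^{\varepsilon/(p+1)})$ by Lemma 1(i).

*Small $\varepsilon$.* The universe $\{0,1\}$ is never saturated, since (10) would force all $a_k$ to vanish. By Theorem 1, $\{0,\phi,1\}$ is saturated for all small $\varepsilon$. ∎

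## C Proofs of Section 4

### C.1 Proof of Proposition 4

The upper bound is immediate. For the lower bound, we repair a feasible distribution by taking an envelope of its discounted translates. A related envelope appears in the extension theorem of Borgs et al. (2018).

Fix a feasible $\gamma$ with finite loss. Let $v=V(U)$ and $I=[-v^{1/p},v^{1/p}]$. For $t$ in the group generated by $S$, let $|t|_S=\min\{j:t\in S_j\}$, so that $|t|\le|t|_S$. At most $(j+1)^{|S|}$ elements have $|t|_S=j$. A subscript $t$ on a measure denotes its translate by $t$.

Let $\nu$ be the smallest measure that dominates all of the measures $b^{|t|_S}(\gamma|_I)_t$. It has finite mass and a finite $p$-th moment. Adding $\varphi\in S$ changes $|t|_S$ by at most $1$, so $\nu$ satisfies the privacy constraints with $\delta=0$. Hence $\int(c-v)\,\mathrm d\nu\ge0$. On $I$, we have $c\le v$ and $\nu\ge\gamma$. It follows that
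$$\int(c-v)\,\mathrm d\gamma\ \ge\ \int(c-v)\,\mathrm d(\gamma-\nu)\ \ge\ -\int c\,\mathrm d(\nu-\gamma)^+.\tag{19}$$

For each $t\ne0$, choose $t'$ with $t-t'\in S$ and $|t'|_S=|t|_S-1$. Then
$$b^{|t|_S}\gamma_t\le b^{|t'|_S}\gamma_{t'}+b^{|t|_S}(\gamma_t-e^\varepsilon\gamma_{t'})^+,$$
and $(\gamma_t-e^\varepsilon\gamma_{t'})^+$ has mass at most $\delta$. Iterating this inequality down to $0$ shows that
$$\nu\le\gamma+\sum_{t\ne0}b^{|t|_S}(\gamma_t-e^\varepsilon\gamma_{t'})^+.$$
Thus $(\nu-\gamma)^+$ has mass at most $C\delta$. It is also dominated by $\nu$. Splitting the last integral in (19) at $|x|=v^{1/p}+R$ bounds it by
$$C\delta\,(v^{1/p}+R)^p+\sum_{j>R}(j+1)^{|S|}\,b^j\,(v^{1/p}+j)^p.$$
The sum is at most $Cb^{R/2}$. The choice $R=(2/\varepsilon)\ln(1/\delta)$ completes the proof. ∎

### C.2 Proof of Theorem 3

We turn $\mathcal A$ into data independent noise by averaging over databases. Geng and Viswanath (2016) use a similar average over query values.

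Let $w$ be the worst-case loss of $\mathcal A$. We may assume that $w\le V(U)$. Permuting the rows at random before running $\mathcal A$ preserves privacy and does not increase $w$. We may thus also assume that the output distribution depends only on the histogram of the database.

Write $U=\{u_0,\dots,u_L\}$ and $U'=\{u_0',\dots,u_L'\}$ with $|u_i-u_i'|\le\eta$. Draw the counts of $u_1',\dots,u_L'$ uniformly from the box $\{0,\dots,\lfloor n/L\rfloor\}^L$, and fill the remaining rows with $u_0'$. Let $\gamma$ be the resulting distribution of $\mathcal A(D)-f(D)$. Its loss is at most $w$.

Changing one row from $u_j'$ to $u_i'$ translates the count vector by a fixed vector. This translation leaves the box with probability at most $2L/n$. Applying DP to the other count vectors and averaging gives
$$\gamma(A)\le e^\varepsilon\gamma\big(A-(u_i'-u_j')\big)+\delta+2L/n\qquad\text{for all }i,j\text{ and }A.$$

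These inequalities persist if we convolve $\gamma$ with the uniform distribution on $[-\sqrt\eta,\sqrt\eta]$. After this convolution, a shift of at most $2\eta$ changes each probability by at most $\sqrt\eta$. The convolved distribution is therefore feasible in (1) for the universe $U$, with $\delta$ replaced by
$$\delta'=\delta+2L/n+e^\varepsilon\sqrt\eta\in[\xi,C\xi].$$
By Minkowski's inequality, its loss is at most $(w^{1/p}+\sqrt\eta)^p\le w+C\sqrt\eta$. If $\delta'\le1/2$, Proposition 4 gives the claim. Otherwise $\xi$ is bounded away from $0$, and the claim holds after enlarging $C$. ∎
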